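# A Short Proof of Consistency for Nonparametric Preference Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of recovering every user's ranking of a set of items from a partially observed rating matrix, when ratings are user-specific increasing transformations of a Lipschitz function of latent features. Katz-Samuels and Scott showed that a nearest-neighbor algorithm, Multi-Rank, is consistent for this problem. We give a short proof of their main theorem, with a smaller error bound and fewer hypotheses. The proof uses a single graph on the users that serves for all comparisons at once, and the only result it imports is Hoeffding's inequality. We also show that their companion bound for discrete ratings is false as stated.

## 1 Introduction

A recommender system sees a few ratings from each user and must order the whole catalog for that user. Neighborhood methods decide whether user $u$ prefers item $i$ to item $j$ by consulting similar users who have rated both. Katz-Samuels and Scott (2018), henceforth KS, gave a nonparametric guarantee for one such method, Multi-Rank. Their main result (KS, Theorem 1) says that, with high probability, it correctly orders all well-separated pairs of items for all users.

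Their proof follows the algorithm through each query $(u,i,j)$. It bounds the size of the random set of candidate neighbors from both sides. Given that event, it finds a good candidate. Given both events, it controls the similarity estimates of all candidates, using Bayes' rule to undo part of the conditioning. This takes an intermediate theorem and six lemmas (Theorem 6 and Lemmas 1, 2 and 4–7).

We observe that the candidate set need not be analyzed. Whether two users look similar does not depend on the query, so it can be settled once for each pair of users. A query then needs only one nearby user who has rated both items.

Our contributions are as follows. (i) We prove the main theorem of KS from one lemma about two users and a union bound, without estimating the number of candidates or conditioning on any good event. (ii) We obtain a smaller bound, remove several hypotheses, and justify a constant that the original argument does not reach. (iii) Separately, we give a counterexample to the bound of KS for discrete ratings.

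## 2 Related Work

The model, the algorithm and the two distributional assumptions below are due to KS, whose proof is patterned on the analysis of blind regression by Lee et al. (2016). We know of no other proof of their theorem. We keep their observation that nearby and distant users have agreement probabilities on opposite sides of $1-3\delta/4$, with margin $\delta/4$, and their use of Hoeffding's inequality on disjoint pairs of items.

Thresholding a similarity score is a familiar device. Bresler, Chen and Shah (2014) define neighbors this way in an online model with finitely many user types, and bound the probability that a pair of users is misclassified. Liu et al. (2018) seek neighbor sets that contain all nearby users and no distant ones. They show that Kendall-tau neighbors fail under Plackett–Luce noise and propose another algorithm. In both papers the threshold is part of the algorithm. Here it appears only in the proof, and Multi-Rank is unchanged.

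Our last step is the fact that sorting by number of wins at most doubles the imprecision of the comparisons. This is Theorem 3.1 of Ajtai et al. (2016) and Lemma 2 of KS. We include a proof.

## 3 Setup

**Notation:** We write $[n]=\{1,\dots,n\}$. There are $n_1$ items and $n_2$ users.

**Nonparametric Model:**

1. Item features $x_1,\dots,x_{n_1}$ and user features $y_1,\dots,y_{n_2}$ are independent and unobserved. Their laws are Borel probability measures $\mathcal P_{\mathcal X}$ and $\mathcal P_{\mathcal Y}$ on compact metric spaces $\mathcal X$ and $\mathcal Y$. We write $d$ for the metric on $\mathcal Y$. Every open ball in $\mathcal Y$ has positive mass.
2. User $u$ gives item $i$ the rating $H_{i,u}=g_u(f(x_i,y_u))$. Here $g_u$ is nondecreasing, and $f:\mathcal X\times\mathcal Y\to\mathbb R$ is $1$-Lipschitz for the maximum of the two metrics.
3. Each entry of $H$ is observed with probability $p$, independently of everything else. We say that $u$ *has rated* $i$ if $H_{i,u}$ is observed.

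**Task:** The output is a permutation $\sigma(\cdot,u)$ of $[n_1]$ for each user $u$, where larger values mean stronger preference. Its loss is

$$
\operatorname{dis}_\epsilon(\sigma,H)=\sum_{u}\sum_{i<j}\mathbf 1\{|f(x_i,y_u)-f(x_j,y_u)|>\epsilon\}\;\mathbf 1\{(H_{i,u}-H_{j,u})(\sigma(i,u)-\sigma(j,u))<0\}.
$$

## 4 Algorithm

Let $N_{u,v}$ be the number of items rated by both $u$ and $v$. List these items by index and group them into $\lfloor N_{u,v}/2\rfloor$ disjoint consecutive pairs. The similarity $R_{u,v}$ is the fraction of these pairs $(s,t)$ for which

$$(H_{s,u}-H_{t,u})(H_{s,v}-H_{t,v})\ge 0,$$

and is $0$ if there are no pairs. Both $N_{u,v}$ and $R_{u,v}$ are symmetric in $u$ and $v$.

Multi-Rank has parameters $\beta$ and $k$. For each user $u$, it picks a winner from each pair of items $\{i,j\}$ as follows.

1. If $u$ has rated both items and the ratings differ, the higher-rated item wins.
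2. Otherwise, the *candidates* are the users $v$ who have rated both items and satisfy $N_{u,v}\ge\beta$. The $k$ candidates with the largest $R_{u,v}$ each vote for the item they rate higher, if any. The item with more votes wins. A fair coin decides if the vote is tied or there are no candidates.

The output $\widehat\sigma(\cdot,u)$ is the Copeland ranking, which places items with more wins higher. Ties in either sorting step may be broken arbitrarily.

## 5 Analysis of Algorithm

For independent $x,x'\sim\mathcal P_{\mathcal X}$, let

$$\rho(y,z)=\Pr\big([f(x,y)-f(x',y)]\,[f(x,z)-f(x',z)]\ge0\big).$$

When the $g_u$ are strictly increasing, this is the probability that users with features $y$ and $z$ agree on a random pair of items. KS relate $\rho$ to distance through two conditions.

**Definition 1.** Let $r$ be a positive nondecreasing function. A point $y\in\mathcal Y$ is *$r$-discerning* if $\Pr(|f(x,y)-f(x',y)|\le 2t)<r(t)$ for all $t>0$.

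**Definition 2.** A point $y\in\mathcal Y$ is *$(\epsilon,\delta)$-discriminative* if $\rho(y,z)<1-\delta$ whenever $d(y,z)\ge\epsilon$.

The supply of nearby users is measured by

$$\tau(\eta)=\inf_{y\in\mathcal Y}\mathcal P_{\mathcal Y}\{z:d(y,z)\le\eta\}.$$

### 5.1 Continuous Ratings Setting

**Theorem 1.** *Let every $g_u$ be strictly increasing. Let $\epsilon,\delta>0$ and $0<\eta<\epsilon/2$. Assume that almost every $y\in\mathcal Y$ is $(\epsilon/2,\delta)$-discriminative and $r$-discerning, where $r(\eta)<\delta/2$. If $\mu:=n_1p^2\ge16$, then Multi-Rank with $k=1$ and $\beta=\mu/2$ satisfies*

$$
\Pr\big(\operatorname{dis}_{2\epsilon}(\widehat\sigma,H)>0\big)\le n_2\binom{n_1}{2}e^{-(n_2-1)p^2\tau(\eta)}+\binom{n_2}{2}\Big(e^{-\mu/8}+e^{-\delta^2\mu/20}\Big).\tag{1}
$$

We make two remarks. First, this contains Theorem 1 of KS, whose bound is

$$
n_2\binom{n_1}{2}\Big[2e^{-(n_2-1)p^2/12}+(n_2-1)e^{-\mu/8}+e^{-(n_2-1)p^2\tau(\eta)/2}+3(n_2-1)p^2e^{-\delta^2\mu/20}\Big].\tag{2}
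$$

The three terms of (1) are at most the third, second and fourth terms of (2), respectively. The last comparison uses $3p^2\binom{n_1}{2}=\frac32\mu(n_1-1)\ge1$. KS also assume that $r(\epsilon/2)\ge\delta$, that $n_2$ is sufficiently large, and that $p\ge\max(n_1^{-1/2+\alpha},n_2^{-1/2+\alpha})$ for some $\alpha\in(0,1/2)$. We need none of these.

Second, the constant $20$ requires some care. Lemma 6 of KS bounds the probability of a deviation of $\delta/4$ by $2\exp(-\delta^2\lfloor\beta/2\rfloor/4)$, citing Hoeffding's inequality. That inequality gives $8$ in place of $4$, which would turn $20$ into $40$. We recover $20$ by averaging over the actual overlap $N_{u,v}$, whose mean is $2\beta$.

**Corollary 1.** *Fix the model and the constants $\epsilon,\delta,\eta$ of Theorem 1, and let $C>\max(16,40/\delta^2)$. If $n_2\to\infty$ with $n_1p^2\ge C\log n_2$ and $n_2p^2/\log(n_1n_2)\to\infty$, then $\Pr(\operatorname{dis}_{2\epsilon}(\widehat\sigma,H)>0)\to0$.*

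This covers the regime of Corollary 1 of KS, in which $p$ is bounded below as above and $C_2(\log n_2)^{1/(2\alpha)}\le n_1\le n_2^{C_1}$. The constant $C_2$ depends on $\delta$ as well as $\alpha$, as it also must when one starts from (2).

The idea of the proof is to link two users when their overlap and their similarity both pass fixed thresholds. With high probability, all nearby pairs are linked and no distant pair is. If any candidate for a query is linked to $u$, then so is the best candidate. The best candidate is therefore close to $u$ and votes correctly. The full proof is in Appendices B and D.

### 5.2 Discrete Ratings Setting

KS state a companion result, their Theorem 2, in which the $g_u$ are i.i.d. step functions with random thresholds and $k=n_2^{\alpha'}$ for some $0<\alpha'<\alpha$. Besides growth conditions on $n_1,n_2,p$, it assumes the following.

- Every open subinterval of the score range contains a threshold with positive probability.
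- Almost every $y$ is $(\epsilon/4,\delta)$-discriminative, where $\rho$ is now the probability that the ratings agree in the sense of Section 4, averaged over the thresholds.
- Almost every $y$ is $r$-discerning, with $r(\epsilon/4)\ge\delta$ and $r(\eta)<\delta/2$ for some $\eta\in(0,\epsilon/4)$.

For fixed $p$, $n_1=n_2=n$ and $r(\epsilon/2)<1$, their bound on the error probability is $O(n^3\exp(-cn^{\alpha'}))$ for some $c>0$. No algorithm achieves this.

**Proposition 1.** *There is a model satisfying these hypotheses, with $\epsilon=p=1/2$, $r(\epsilon/2)<1$ and $n_1=n_2=n$, in which every algorithm has $\Pr(\operatorname{dis}_{2\epsilon}(\widehat\sigma,H)>0)\ge 1/(20n)$ for all large $n$.*

The obstruction is a user who likes exactly one item and has not rated it. The argument of KS breaks at their Lemma 10, because $R_{u,v}$ concentrates around a mean that depends on the two users' thresholds, which need not equal its average over those thresholds.

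## A Outline

Appendix B proves Theorem 1 and Corollary 1. It uses one lemma, proved in Appendix D from the standard bounds in Appendix E. Appendix C proves Proposition 1 and is independent of the rest.

## B Proofs for Section 5.1

We use the Lipschitz condition only in the following form:

$$
d(y,z)\le t\ \text{ and }\ f(x,y)-f(x',y)>2t\quad\Longrightarrow\quad f(x,z)>f(x',z).\tag{3}
$$

Call two distinct users $u,v$

- *near* if $d(y_u,y_v)\le\eta$, and *far* if $d(y_u,y_v)\ge\epsilon/2$;
- *linked* if $N_{u,v}\ge\beta$ and $R_{u,v}\ge1-3\delta/4$;
- *misjudged* if they are near but not linked, or far but linked.

**Proof of Theorem 1.** Consider two conditions.

(a) For every user $u$ and pair of items $\{i,j\}$, some user near $u$ has rated both items.

(b) No pair of users is misjudged.

Fix $u,i,j$. Given $y_u$, each of the other $n_2-1$ users independently has probability at least $p^2\tau(\eta)$ of being near $u$ and rating both items. By a union bound, (a) fails with probability at most $n_2\binom{n_1}{2}e^{-(n_2-1)p^2\tau(\eta)}$. By Lemma 1, (b) fails with probability at most $\binom{n_2}{2}(e^{-\mu/8}+e^{-\delta^2\mu/20})$. It remains to show that (a) and (b) force $\operatorname{dis}_{2\epsilon}(\widehat\sigma,H)=0$.

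Fix $u$ and write $f_l=f(x_l,y_u)$. We claim that $i$ beats $j$ whenever $f_i>f_j+\epsilon$. If $u$ has rated both items, this holds because $g_u$ is strictly increasing. Otherwise, (a) gives a user $v$ near $u$ who has rated both. By (b), $v$ is linked to $u$, so $v$ is a candidate. The chosen candidate $w$ has $N_{u,w}\ge\beta$ and $R_{u,w}\ge R_{u,v}$, so $w$ is also linked to $u$. By (b) again, $d(y_u,y_w)<\epsilon/2$. By (3) and the strict monotonicity of $g_w$, user $w$ votes for $i$. This proves the claim.

Now suppose $f_i>f_j+2\epsilon$, and let $S=\{l:f_l\le(f_i+f_j)/2\}$. This set contains $j$ but not $i$. By the claim, $i$ beats every item in $S$, and $j$ loses to every item outside $S$. So $i$ has at least $|S|$ wins and $j$ has at most $|S|-1$. Hence $\widehat\sigma(i,u)>\widehat\sigma(j,u)$. ∎

**Proof of Corollary 1.** Cover $\mathcal Y$ by finitely many open balls of radius $\eta/2$. Each has positive mass, and every closed ball of radius $\eta$ contains one of them. Thus $\tau(\eta)>0$, and the first term of (1) tends to $0$. The other terms total at most $n_2^{2-C/8}+n_2^{2-C\delta^2/20}$, which also tends to $0$. ∎

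## C Proofs for Section 5.2

**Proof of Proposition 1.** Let $\mathcal X=[-1,1]$ and $\mathcal Y=\{-1,1\}$, with the usual metrics and uniform laws. Let $f(x,y)=xy$, which is $1$-Lipschitz on this space. User $u$ gives the rating $2$ if $f\ge a_u$ and $1$ otherwise, where the $a_u$ are independent and uniform on $[-1,1]$.

The condition on thresholds is immediate. Users with opposite features disagree on $x,x'$ exactly when both give these items distinct ratings. This has probability $\mathbb E(x-x')^2/4=1/6$. Also, $\Pr(|x-x'|\le2t)<2t$ for all $t>0$. So the hypotheses hold with $\epsilon=1/2$, $\delta=1/7$, $r(t)=2t$ and $\eta=1/30$. The growth conditions of KS hold for $p=1/2$, $\alpha=1/4$, $\alpha'=1/8$ and large $n$.

Let $x_{(1)}<\dots<x_{(n)}$ be the ordered item features, and put

$$G=\min\big(x_{(2)}-x_{(1)},\;x_{(n)}-x_{(n-1)}\big).$$

Condition on everything except $(y_1,a_1)$, including the algorithm's randomness. Suppose that $x_{(n)}-x_{(1)}>1=2\epsilon$ and that user $1$ has rated neither extreme item. Each of the events

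$$\{y_1=1,\ x_{(n-1)}<a_1\le x_{(n)}\},\qquad\{y_1=-1,\ -x_{(2)}<a_1\le-x_{(1)}\}$$

has conditional probability at least $G/4$. On both, all observed ratings of user $1$ equal $1$, so the algorithm returns the same output. On the first event, only the largest item has rating $2$ for this user. On the second, only the smallest does. The output therefore has positive loss on at least one of the two events.

The standard formulas for uniform order statistics give $\Pr(G>s)=(1-s)^n$ for $s\in[0,1]$, and $\Pr(x_{(n)}-x_{(1)}\le1)=(n+1)2^{-n}$. Given the features, user $1$ skips both extreme items with probability $1/4$. Hence the error probability is at least

$$\frac1{16}\,\mathbb E\big[G\,\mathbf 1\{x_{(n)}-x_{(1)}>1\}\big]\ge\frac1{16}\Big(\frac1{n+1}-\frac{n+1}{2^n}\Big),$$

which exceeds $1/(20n)$ for large $n$. ∎

## D Technical Lemma

**Lemma 1.** *In the setting of Theorem 1, two given users $u\ne v$ are misjudged with probability at most $e^{-\mu/8}+e^{-\delta^2\mu/20}$.*

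**Proof.** The overlap $N=N_{u,v}$ is binomial with parameters $n_1$ and $p^2$. By Markov's inequality and (5),

$$\Pr(N<\beta)\le\mathbb E\,2^{\beta-N}\le(2/e)^{\mu/2}\le e^{-\mu/8}.$$

It remains to bound the probability that $N\ge\beta$ and the pair is misjudged. We may assume $\delta\le4/3$. Otherwise this probability is $0$, since the similarity threshold is negative and Definition 2 almost surely rules out far pairs.

Condition on $y_u$, $y_v$ and the positions of the observed entries, and write $\rho=\rho(y_u,y_v)$. Almost surely:

- if the users are near, then (3) and Definition 1 give $\rho>1-r(\eta)>1-\delta/2$;
- if they are far, then Definition 2 gives $\rho<1-\delta$.

So when $N\ge\beta$, a misjudgment requires $R_{u,v}$ to deviate from $\rho$ by at least $\delta/4$, in a direction determined by $y_u$ and $y_v$.

The item features are still i.i.d., so $R_{u,v}$ is the average of $\lfloor N/2\rfloor$ independent indicators with mean $\rho$. Since $N\ge\beta\ge8$, we have $\lfloor N/2\rfloor\ge4N/9$. By (4), the deviation has conditional probability at most $e^{-\delta^2N/18}$. We now average over $N$, using (5), the inequality $1-e^{-t}\ge t/(1+t)$ for $t\ge0$, and $\delta^2\le2$:

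$$\mathbb E\,e^{-\delta^2N/18}\le\exp\Big(-\frac{\mu\delta^2}{18+\delta^2}\Big)\le e^{-\delta^2\mu/20}.\qquad∎$$

## E Useful Bounds

If $\bar Z$ is the average of $m$ independent $[0,1]$-valued random variables with mean $\rho$, then for $t>0$ (Hoeffding, 1963, Theorem 1),

$$\Pr(\bar Z\ge\rho+t)\le e^{-2mt^2}\quad\text{and}\quad\Pr(\bar Z\le\rho-t)\le e^{-2mt^2}.\tag{4}$$

If $N$ is binomial with parameters $n$ and $q$, then for $0<z\le1$,

$$\mathbb E\,z^N=\big(1-q(1-z)\big)^n\le e^{-nq(1-z)}.\tag{5}$$

## References

M. Ajtai, V. Feldman, A. Hassidim and J. Nelson (2016). Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms* 12(2), Article 19. arXiv:1501.02911.

G. Bresler, G. H. Chen and D. Shah (2014). A latent source model for online collaborative filtering. *Advances in Neural Information Processing Systems* 27. arXiv:1411.6591.

W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

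J. Katz-Samuels and C. Scott (2018). Nonparametric preference completion. *AISTATS*, PMLR 84, 632–641. arXiv:1705.08621. Statement numbers refer to the arXiv version.

C. E. Lee, Y. Li, D. Shah and D. Song (2016). Blind regression: Nonparametric regression for latent variable models via collaborative filtering. *Advances in Neural Information Processing Systems* 29.

A. Liu, Q. Wu, Z. Liu and L. Xia (2018). Towards non-parametric learning to rank. arXiv:1807.03395.
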